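\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsfonts,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\z}{{\bf z}}
\newcommand{\q}{{\bf q}}
\newcommand{\w}{{\bf w}}
\newcommand{\0}{{\bf 0}}
\newcommand{\uu}{{\bf u}}
\newcommand{\vv}{{\bf v}}
\newcommand{\ba}{{\bf a}}
\newcommand{\bb}{{\bf b}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\SOL}{SOL}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{Sharp Global Upper Bounds for Solutions of the Tensor Complementarity Problem without the R$_0$ Condition}
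\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Song and Yu showed that the solution set of a tensor complementarity problem is bounded for every vector $\q$ exactly when the tensor is an R$_0$-tensor, and they gave global upper bounds for strictly semi-positive tensors. We prove a global upper bound for every real tensor of order $m$ and dimension $n$. For $\q$ outside an algebraic cone $Z$ of measure zero, each solution satisfies
$$\|\x\|^{m-1}\le C\|\q\|\bigl(1+\|\q\|/\dist(\q,Z)\bigr)^{N-1}.$$
The cone is empty exactly for R$_0$-tensors. For other tensors $N=(m-1)^{r-1}$, where $r\le n$ is the largest number of active constraints at a nonzero solution for $\q=\0$. The exponent is best possible for all $m\ge3$ and $2\le r\le n$, even among semi-positive tensors. We deduce a sharp estimate for the measure of the set of $\q$ admitting a large solution, and a sharp bound in terms of the negative part of $\q$ for all semi-positive tensors. We also show that $Z$ can be replaced by the smallest possible exceptional set, with an exponent of the optimal order $m^{r-1}$ for fixed $r$.
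\vspace{3mm}

\noindent {\bf Key words:}\hspace{2mm} Tensor complementarity, global upper bound, R$_0$-tensor, semi-positive tensor, sharp exponent.
\vspace{3mm}

\noindent {\bf AMS subject classifications (2020):}\hspace{2mm} 90C33, 15A69, 14P10, 90C31.
\end{abstract}

\section{Introduction}

The nonlinear complementarity problem is a common model for optimality conditions and for equilibria in economics, mechanics and traffic networks \cite{FP}. Bounds on its solutions are needed in existence proofs, in perturbation theory and in the choice of a search region for an algorithm.

For the linear complementarity problem such bounds are well understood \cite{CPS}. The solution set is bounded for every vector $\q$ if and only if the matrix is an R$_0$-matrix. Little is lost when this condition fails: by linear algebra, the solutions still satisfy $\|\x\|\le C\|\q\|$ for all $\q$ outside finitely many hyperplanes.

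The tensor complementarity problem, introduced by Song and Qi \cite{SQ15}, replaces the matrix by a tensor $\A$ of order $m$ and dimension $n$. Song and Yu \cite{SY} extended the R$_0$ characterization to it. For strictly semi-positive tensors they proved global upper bounds of the form $\|\x\|^{m-1}\le C\|(-\q)_+\|$, and they asked whether other classes, among them the Z-tensors, admit similar bounds. Further estimates were given by Song and Qi \cite{SQ17}, Xu, Gu and Huang \cite{XGH}, Xu and Huang \cite{XH} and, for polynomial complementarity problems, Xu, Ni and Zhang \cite{XNZ}. Gowda \cite{G} and Hieu \cite{H} showed that the R$_0$ condition is equivalent to local boundedness of the solution map everywhere, and Pham and Nguyen \cite{PN} obtained a compactness criterion of the same kind for pairs of polynomial maps. An upper bound that is finite for every $\q$ therefore requires an R$_0$-tensor. For an arbitrary tensor the solution set is finite for generic $\q$ (Hieu \cite[Remark 4.2]{H}), but we know of no earlier estimate for the size of these solutions. The linear picture does not carry over, since for $m\ge3$ the solutions may blow up as $\q$ approaches the exceptional vectors.

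In this paper we remove all assumptions on the tensor and determine the worst rate of this blow-up. We attach to $\A$ an index $r\in\{0,1,\dots,n\}$, which is zero exactly for R$_0$-tensors. We show that the blow-up of $\|\x\|^{m-1}$ has order at most $(m-1)^{r-1}-1$ when $r\ge1$, and that this order is attained. In particular, the best exponent valid for all tensors, or for all Z-tensors, is $(m-1)^{n-1}-1$. For R$_0$-tensors the result reduces to the known linear growth in $\|\q\|$, and we do not claim better constants in that case.

Several ideas come from the theory of polynomial maps. Controlling the preimages of a complex polynomial map by an algebraic relation of bounded degree goes back to P{\l}oski \cite{P85} and Jelonek \cite{J93}, and our smallest exceptional set is an analogue of Jelonek's set of non-properness \cite{J93,J02}. To treat that set we estimate how fast a certain semi-algebraic set approaches its tangent cone. The existence of some power rate is known (Denkowski and Pe{\l}szy\'nska \cite{DP}); what we need is an explicit exponent. We obtain it by integrating the speed of a moving set, in the spirit of D'Acunto and Kurdyka \cite{DK} and Daniilidis and Drusvyatskiy \cite{DD}, and by counting critical points as in Nie and Ranestad \cite{NR} and Jeronimo, Perrucci and Tsigaridas \cite{JPT}. Our examples adapt the classical chains of powers used for {\L}ojasiewicz inequalities (see Koll\'ar \cite{K}).

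Section 2 contains the definitions and the results that we quote. In Section 3 we prove the global upper bound and its two corollaries, pass to the smallest exceptional set, and establish sharpness. Section 4 lists the questions that remain open, and Section 5 concludes.

\section{Preliminaries}

Let $m\ge2$ and $I_n=\{1,\dots,n\}$, and let $T_{m,n}$ be the space of real tensors $\A=(a_{i_1\cdots i_m})$ of order $m$ and dimension $n$. We write
$$d=m-1,\qquad F(\x)=\A\x^{m-1},\qquad F_i(\x)=\sum_{i_2,\dots,i_m=1}^n a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m},$$
and $\A\x^m=\x^\top F(\x)$. The norm $\|\cdot\|$ and the distance are Euclidean, $\dist(\q,\emptyset)=+\infty$, and $\vol$ is Lebesgue measure. The vector $\x_+$ has components $\max\{x_i,0\}$, and $\x_J$ is the subvector indexed by $J$. A form is a homogeneous polynomial. We call a set {\bf thin} if it lies in the zero set of a nonzero real polynomial. For nonempty $\alpha\subset I_n$ put
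$$\Delta_\alpha=\{\uu\in\R^n;\ \uu\ge\0,\ \|\uu\|_1=1,\ u_i=0\mbox{ for }i\notin\alpha\}.$$

\begin{definition}\label{d:basic}
Let $\A\in T_{m,n}$ and $\q\in\R^n$.
\begin{itemize}
\item[(i)] The {\bf tensor complementarity problem} TCP$(\A,\q)$ asks for $\x\in\R^n$ with
$$\x\ge\0,\qquad \q+F(\x)\ge\0,\qquad \x^\top(\q+F(\x))=0.$$
Its solution set is denoted by $\SOL(\A,\q)$.
\item[(ii)] $\A$ is an {\bf R$_0$-tensor} if $\SOL(\A,\0)=\{\0\}$.
\item[(iii)] $\A$ is {\bf semi-positive} if every nonzero $\x\ge\0$ has an index $k$ with $x_k>0$ and $F_k(\x)\ge0$. It is {\bf strictly semi-positive} if the same holds with $F_k(\x)>0$.
\item[(iv)] $\A$ is {\bf copositive} if $\A\x^m\ge0$ for all $\x\ge\0$, and a {\bf Z-tensor} if its off-diagonal entries are nonpositive.
\end{itemize}
\end{definition}

For $\x\in\SOL(\A,\q)$ let $J(\x,\q)=\{i\in I_n;\ q_i+F_i(\x)=0\}$. This active set contains the support of $\x$. For $t>0$ we have
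\begin{equation}\label{eq:scale}
t\x\in\SOL(\A,t^d\q)\quad\mbox{and}\quad J(t\x,t^d\q)=J(\x,\q).
\end{equation}

\begin{definition}\label{d:index}
Let $\A\in T_{m,n}$.
\begin{itemize}
\item[(i)] The {\bf degeneracy index} $r(\A)$ is the largest value of $|J(\uu,\0)|$ over nonzero $\uu\in\SOL(\A,\0)$, and $N(\A)=(m-1)^{r(\A)-1}$. For an R$_0$-tensor we put $r(\A)=0$ and $N(\A)=1$.
\item[(ii)] The {\bf blow-up set} $\Sigma(\A)$ consists of all $\q$ for which there are $\q^k\to\q$ and $\x^k\in\SOL(\A,\q^k)$ with $\|\x^k\|\to\infty$.
\item[(iii)] For $t>0$, $V_\A(t)$ is the volume of the set of $\q$ with $\|\q\|\le1$ for which some $\x\in\SOL(\A,\q)$ has $\|\x\|^{m-1}>t$.
\end{itemize}
\end{definition}

The set $\Sigma(\A)$ is closed, and it is invariant under positive scaling by (\ref{eq:scale}). If $\A$ is not an R$_0$-tensor, then $1\le r(\A)\le n$ and $\0\in\Sigma(\A)$. By the Tarski--Seidenberg theorem, which we use without further mention, the set in (iii) is semi-algebraic and hence measurable.

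\begin{lemma}\label{l:SY} (Song and Yu \cite[Section 3.3]{SY})
If $\A$ is strictly semi-positive, there is $\beta(\A)>0$ such that $\|\x\|_\infty^{m-1}\le\|(-\q)_+\|_\infty/\beta(\A)$ for all $\q$ and all $\x\in\SOL(\A,\q)$.
\end{lemma}

\begin{lemma}\label{l:Perron} (Perron; see P{\l}oski \cite{P05})
Let $f_1,\dots,f_{k+1}$ be real polynomials of degree at most $d$ in $k\ge0$ variables. Then $P(f_1,\dots,f_{k+1})\equiv0$ for some nonzero real polynomial $P$ of degree at most $d^k$.
\end{lemma}

Perron's theorem is usually stated for polynomials of positive degrees $d_i$. It gives $P$ of weighted degree at most $d_1\cdots d_{k+1}$, the $i$th variable having weight $d_i$, and this implies $\deg P\le d^k$. If some $f_i$ is constant, a polynomial $P$ of degree one will do.

\begin{lemma}\label{l:tube} (Wongkew \cite{W})
If $Z\subset\R^n$ is thin and $R>0$, there is $C>0$ such that $\vol\{\q;\ \|\q\|\le R,\ \dist(\q,Z)\le\delta\}\le C\delta$ for all $\delta>0$.
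\end{lemma}

\begin{lemma}\label{l:sa} (See \cite{BCR,vdD})
\begin{itemize}
\item[(i)] A semi-algebraic function of $s>0$ is given, for small $s$, by a convergent Puiseux series.
\item[(ii)] A semi-algebraic family of nonempty sets has a semi-algebraic selection.
\item[(iii)] The critical values of a real polynomial map form a thin set.
\end{itemize}
\end{lemma}

\begin{lemma}\label{l:Bezout} (Multihomogeneous B\'ezout theorem; see Morgan and Sommese \cite{MS})
Consider $k_1+k_2+k_3$ polynomial equations on $\mathbb{C}^{k_1}\times\mathbb{C}^{k_2}\times\mathbb{C}^{k_3}$, the $j$th having degrees at most $a_j,b_j,c_j$ in the three groups of variables. The number of isolated solutions is at most the coefficient of $X_1^{k_1}X_2^{k_2}X_3^{k_3}$ in $\prod_j(a_jX_1+b_jX_2+c_jX_3)$.
\end{lemma}

\section{Upper bounds for solutions of the TCP$(\A,\q)$}

\subsection{Solutions of the TCP$(\A,\q)$ with an arbitrary tensor}

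We first observe that a solution which is large compared with $\q$ has at most $r(\A)$ active constraints.

\begin{lemma}\label{l:active}
Let $\A\in T_{m,n}$. There is $\varepsilon>0$ such that $|J(\x,\q)|\le r(\A)$ whenever $\x\in\SOL(\A,\q)$ and $\|\q\|<\varepsilon\|\x\|_1^d$.
\end{lemma}
\begin{proof}
Otherwise, by (\ref{eq:scale}), there are $\q^k\to\0$ and $\x^k\in\SOL(\A,\q^k)$ with $\|\x^k\|_1=1$ and $|J(\x^k,\q^k)|>r(\A)$. Along a subsequence the active set is a fixed set $J$, and $\x^k\to\uu\ne\0$. Then $\uu\in\SOL(\A,\0)$ and $J\subset J(\uu,\0)$, contrary to the definition of $r(\A)$.
\end{proof}

Let $\alpha\subset I_n$ be nonempty. On $\Delta_\alpha$ the $|\alpha|$ functions $-F_i$, $i\in\alpha$, are polynomials of degree at most $d$ in $|\alpha|-1$ affine coordinates. By Lemma \ref{l:Perron} there is a nonzero polynomial $P_\alpha$ on $\R^n$, depending only on the variables indexed by $\alpha$, such that
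\begin{equation}\label{eq:P}
\deg P_\alpha\le d^{|\alpha|-1}\quad\mbox{and}\quad P_\alpha(-F(\uu))=0\ \mbox{ for all }\uu\in\Delta_\alpha.
\end{equation}
The coefficients of $P_\alpha$ can be found by solving a homogeneous linear system. We scale them so that their absolute values sum to $1$. Let $p_\alpha$ be the nonzero homogeneous part of $P_\alpha$ of lowest degree, and let $\ell_\alpha=\deg p_\alpha$. These data give an explicit inequality.

\begin{proposition}\label{p:explicit}
If $\x\in\SOL(\A,\q)$ has support $\alpha\ne\emptyset$, then
\begin{equation}\label{eq:explicit}
|p_\alpha(\q)|\,\|\x\|_1^{m-1}\le\|\q\|_\infty^{\ell_\alpha+1}.
\end{equation}
If moreover $p_\alpha(\q)\ne0$, then $\ell_\alpha\le(m-1)^{|\alpha|-1}-1$.
\end{proposition}
\begin{proof}
Put $T=\|\x\|_1^d$, $\uu=\x/\|\x\|_1\in\Delta_\alpha$ and $\y=\q/T$. By complementarity $y_i=-F_i(\uu)$ for $i\in\alpha$, so $P_\alpha(\y)=0$. All monomials of $P_\alpha-p_\alpha$ have degree at least $\ell_\alpha+1$. Hence, if $\|\y\|_\infty\le1$,
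$$|p_\alpha(\y)|=|(P_\alpha-p_\alpha)(\y)|\le\|\y\|_\infty^{\ell_\alpha+1}.$$
If $\|\y\|_\infty>1$, then $|p_\alpha(\y)|\le\|\y\|_\infty^{\ell_\alpha}\le\|\y\|_\infty^{\ell_\alpha+1}$. Multiplying by $T^{\ell_\alpha+1}$ gives (\ref{eq:explicit}) in both cases. If $p_\alpha(\q)\ne0$, then $p_\alpha(\y)\ne0=P_\alpha(\y)$. So $P_\alpha$ is not homogeneous, and $\ell_\alpha\le\deg P_\alpha-1$.
\end{proof}

A real form of degree $\ell$ need not dominate the $\ell$th power of the distance to its real zero set. It does so once the zero sets of some derivatives are added.

\begin{lemma}\label{l:form}
Let $p$ be a form of degree $\ell\ge1$ on $\R^n$, and let $\vv$ be a unit vector with $p(\vv)\ne0$. Put $H=\prod_{j=0}^{\ell-1}\partial_\vv^jp$, where $\partial_\vv$ is the derivative along $\vv$. Then $H$ is a nonzero form and
$$|p(\q)|\ge|p(\vv)|\dist(\q,H^{-1}(0))^\ell\quad\mbox{for all }\q\in\R^n.$$
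\end{lemma}
\begin{proof}
Since $\partial_\vv^\ell p=\ell!\,p(\vv)\ne0$, no factor of $H$ vanishes identically. Let $\delta=\dist(\q,H^{-1}(0))$, which we may assume positive, and let $g(t)=p(\q+t\vv)$. None of $g,g',\dots,g^{(\ell)}$ has a zero in $(-\delta,\delta)$. We claim that
$$|g^{(\ell-j)}(t)|\ge\ell!\,|p(\vv)|\frac{(\delta-|t|)^j}{j!}\qquad(|t|<\delta,\ 0\le j\le\ell).$$
This is clear for $j=0$. For $j\ge1$, both $g^{(\ell-j)}$ and its derivative have constant sign, so $|g^{(\ell-j)}|$ is monotone on $(-\delta,\delta)$. Let $\pm$ denote the direction in which it decreases. By induction,
$$|g^{(\ell-j)}(t)|\ge\int_0^{\delta-|t|}|g^{(\ell-j+1)}(t\pm\tau)|\,{\rm d}\tau
\ge\ell!\,|p(\vv)|\int_0^{\delta-|t|}\frac{(\delta-|t|-\tau)^{j-1}}{(j-1)!}\,{\rm d}\tau.$$
This proves the claim. The lemma is the case $j=\ell$, $t=0$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{t:main}
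Let $\A\in T_{m,n}$ be arbitrary, and let $N=N(\A)$. There are $C>0$ and a set $Z\subset\R^n$, the zero set of a nonzero form, such that
\begin{equation}\label{eq:main}
\|\x\|^{m-1}\le C\|\q\|\left(1+\frac{\|\q\|}{\dist(\q,Z)}\right)^{N-1}
\end{equation}
for all $\q\notin Z$ and all $\x\in\SOL(\A,\q)$. The set $Z$ is empty if and only if $\A$ is an R$_0$-tensor.
\end{theorem}
\begin{proof}
Let $r=r(\A)$. For each $\alpha$ with $1\le|\alpha|\le r$ choose a unit vector $\vv^\alpha$ with $c_\alpha:=|p_\alpha(\vv^\alpha)|>0$. If $\ell_\alpha\ge1$, let $H_\alpha$ be the form that Lemma \ref{l:form} attaches to $p_\alpha$ and $\vv^\alpha$. If $\ell_\alpha=0$, let $H_\alpha=1$. Let $Z$ be the zero set of the product of the $H_\alpha$, an empty product being $1$. Let $C$ be the largest of the numbers $1/c_\alpha$ and $1/\varepsilon$, with $\varepsilon$ from Lemma \ref{l:active}.

Take $\q\notin Z$ and a nonzero $\x\in\SOL(\A,\q)$ with support $\alpha$. It suffices to bound $T=\|\x\|_1^d\ge\|\x\|^d$. If $\|\q\|\ge\varepsilon T$, then $T\le C\|\q\|$. Otherwise $|\alpha|\le|J(\x,\q)|\le r$ by Lemma \ref{l:active}. If $\ell_\alpha=0$, then (\ref{eq:explicit}) again gives $T\le C\|\q\|$. If $\ell_\alpha\ge1$, then Lemma \ref{l:form} gives
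$$|p_\alpha(\q)|\ge c_\alpha\dist(\q,Z)^{\ell_\alpha}>0.$$
Proposition \ref{p:explicit} now shows that $\ell_\alpha\le N-1$ and
$$T\le C\|\q\|\left(\frac{\|\q\|}{\dist(\q,Z)}\right)^{\ell_\alpha}.$$
This proves (\ref{eq:main}).

If $\A$ is an R$_0$-tensor, then $r=0$ and $Z=\emptyset$. Conversely, if $Z=\emptyset$, then (\ref{eq:main}) with $\q=\0$ shows that $\A$ is an R$_0$-tensor.
\end{proof}

If $N(\A)=1$, then $V_\A(t)=0$ for large $t$. In the other cases we obtain the following estimate, in which no exceptional set appears.

\begin{corollary}\label{c:tail}
Let $\A\in T_{m,n}$ and $N=N(\A)\ge2$. Then
$$V_\A(t)=O\bigl(t^{-1/(N-1)}\bigr)\quad\mbox{as }t\to\infty.$$
\end{corollary}
\begin{proof}
Suppose that $\|\q\|\le1$ and that some solution has $\|\x\|^{m-1}>t$. By (\ref{eq:main}), either $\q\in Z$ or $1+1/\dist(\q,Z)>(t/C)^{1/(N-1)}$. For large $t$ it follows that $\dist(\q,Z)\le2(C/t)^{1/(N-1)}$. Apply Lemma \ref{l:tube}.
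\end{proof}

The factor $\|(-\q)_+\|$ of Lemma \ref{l:SY} can be kept for all semi-positive tensors, at the cost of one more power.

\begin{corollary}\label{c:semi}
Let $\A\in T_{m,n}$ be semi-positive, and let $N=N(\A)$. There are $C>0$ and a set $Z'$, the zero set of a nonzero form, such that
\begin{equation}\label{eq:semi}
\|\x\|^{m-1}\le C\|(-\q)_+\|\left(1+\frac{\|\q\|}{\dist(\q,Z')}\right)^{N}
\end{equation}
for all $\q\notin Z'$ and all $\x\in\SOL(\A,\q)$. If $\A$ is strictly semi-positive, one may take $Z'=\emptyset$.
\end{corollary}
\begin{proof}
The last assertion is Lemma \ref{l:SY}. In general, let $Z'$ be the union of $Z$ and the coordinate hyperplanes. If $\x$ is a nonzero solution, there is $k$ with $x_k>0$ and $F_k(\x)\ge0$. Then $q_k=-F_k(\x)\le0$, so $\dist(\q,Z')\le|q_k|\le\|(-\q)_+\|$. Therefore $\|\q\|\le\|(-\q)_+\|\,\|\q\|/\dist(\q,Z')$. Insert this in (\ref{eq:main}) and use $Z\subset Z'$.
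\end{proof}

\subsection{The blow-up set and the solutions of the TCP$(\A,\q)$}

If an inequality of the form (\ref{eq:main}), with any exponent, holds outside a closed set, then that set contains $\Sigma(\A)$. In particular $\Sigma(\A)\subset Z$, so $\Sigma(\A)$ is thin. In this subsection we prove a bound outside $\Sigma(\A)$ itself. We need two lemmas on polynomial optimization.

\begin{lemma}\label{l:value}
Let $g_0,\dots,g_M$ be real polynomials in $\z=(\uu,\bl)\in\R^k\times\R^p$, of degree at most $d$ in $\uu$ and at most $1$ in $\bl$. Suppose that
$$X(\bb)=\{\z;\ g_i(\z)\le b_i\mbox{ for }1\le i\le M\}$$
is bounded for every $\bb\in\R^M$. Let $\bb(s)=\bb^0+s\bb^1$, suppose that $X(\bb(s))\ne\emptyset$ for $s>0$, and let $\sigma(s)$ be the maximum of $g_0$ on $X(\bb(s))$. If $\sigma(s)=cs^\eta(1+o(1))$ as $s\downarrow0$, with $c\ne0$, then $\eta$ is a rational number with denominator at most $D_0=4^p(6d)^k$.
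\end{lemma}
\begin{proof}
For $I\subset\{1,\dots,M\}$ with $l=|I|\le k+p$, consider the polynomial map of $\R^{k+p+l}$ into itself given by
$$\Phi_I(\z,\bxi)=\Bigl(\sum_{i\in I}\xi_i\nabla g_i(\z)-\nabla g_0(\z),\ (g_i(\z))_{i\in I}\Bigr).$$
We claim that there is a nonzero real polynomial $Q_I(\ba,\bb_I,t)$, of degree at most $D_0$ in $t$, with
\begin{equation}\label{eq:Q}
Q_I\bigl(\Phi_I(\z,\bxi),g_0(\z)\bigr)\equiv0.
\end{equation}
If the components of $\Phi_I$ are algebraically dependent, any relation among them will do. Otherwise the field $\R(\z,\bxi)$ is a finite extension of $\R(\Phi_I)$, and its degree is the number of points in a generic complex fibre of $\Phi_I$. Apply Lemma \ref{l:Bezout} with the groups $\uu,\bl,\bxi$. This number is at most the coefficient of $X_1^kX_2^pX_3^l$ in
$$(dX_1+X_2+X_3)^k(dX_1+X_3)^p(dX_1+X_2)^l,$$
hence at most $d^k3^k2^p2^l\le D_0$. The minimal polynomial of $g_0$, with denominators cleared, is then the required $Q_I$.

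By Lemma \ref{l:sa}(iii) there is a nonzero polynomial $G$ on $\R^M$ such that, when $G(\bb)\ne0$, the vector $\bb_I$ is a regular value of $(g_i)_{i\in I}$ for every nonempty $I\subset\{1,\dots,M\}$. For such $\bb$ the gradients of the active constraints are linearly independent at every point of $X(\bb)$.

Choose $\ba^*\in\R^{k+p}$ and $\bb^*>\0$ so that $G(\bb^0+\bb^*)\ne0$ and no $Q_I(\ba^*,(\bb^0+\bb^*)_I,t)$ vanishes identically in $t$. Setting $\tau=1$ and $s=0$ shows that the left side of
$$Q_I\bigl(\tau\ba^*,(\bb(s)+\tau\bb^*)_I,t\bigr)=\tau^{e_I}R_I(\tau,s,t)$$
is a nonzero polynomial in $(\tau,s,t)$. Here $\tau^{e_I}$ is the largest power of $\tau$ dividing it. Thus $R_I(0,s,t)$ is a nonzero polynomial of degree at most $D_0$ in $t$.

For all but finitely many $s$ we have $G(\bb(s)+\bb^*)\ne0$. Fix such an $s>0$. Then $G(\bb(s)+\tau\bb^*)\ne0$ for all small $\tau>0$. Let $\z^\tau$ maximize $g_0(\z)+\tau\z^\top\ba^*$ on $X(\bb(s)+\tau\bb^*)$. These compact sets decrease to $X(\bb(s))$ as $\tau\downarrow0$, so $g_0(\z^\tau)\to\sigma(s)$. Let $I$ be the set of constraints active at $\z^\tau$. By linear independence $|I|\le k+p$, and the Karush--Kuhn--Tucker conditions give $\bxi$ with
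$$\Phi_I(\z^\tau,\bxi)=\bigl(\tau\ba^*,(\bb(s)+\tau\bb^*)_I\bigr).$$
Hence $R_I(\tau,s,g_0(\z^\tau))=0$ by (\ref{eq:Q}). Letting $\tau\downarrow0$ along a sequence on which $I$ is constant, we get $R_I(0,s,\sigma(s))=0$.

There are finitely many sets $I$, so one of them satisfies this equation along a sequence $s\downarrow0$. No single monomial of $R_I(0,s,t)$ can then dominate the others at $t=\sigma(s)$. So two distinct monomials $s^it^j$ and $s^{i'}t^{j'}$ of this polynomial have $i+j\eta=i'+j'\eta$. Since $1\le|j-j'|\le D_0$, the lemma follows.
\end{proof}

\begin{lemma}\label{l:normal}
Let $f:\R^k\to\R^p$ be a polynomial map of degree at most $d$ with Jacobian matrix $f'$. Let $\Delta=\{\uu\in\R^k;\ \uu\ge\0,\ \sum_iu_i\le1\}$ and $D\ge4^p(6d)^k$. There is $C>0$ such that
$$|\bl^\top f(\uu)|\le C\|\bl\|\,\|f(\uu)\|^{1+1/D}$$
for all $\uu\in\Delta$ and $\bl\in\R^p$ with $\bl^\top f'(\uu)=\0$.
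\end{lemma}
\begin{proof}
Where $\|f(\uu)\|$ is bounded away from zero, the Cauchy--Schwarz inequality suffices. So we may assume that $f$ has a zero in $\Delta$, and we need only treat small values of $\|f(\uu)\|$. For $s>0$ put
$$\sigma(s)=\max\{\bl^\top f(\uu);\ \uu\in\Delta,\ \|\bl\|_\infty\le1,\ \bl^\top f'(\uu)=\0,\ \|f(\uu)\|_\infty\le s\}.$$
A zero of $f$ together with $\bl=\0$ is feasible, and $0\le\sigma(s)\le ps$. By Lemma \ref{l:sa} there is a semi-algebraic choice of maximizers $(\uu(s),\bl(s))$, given by Puiseux series for small $s$. Since $\bl(s)$ is bounded, its series has no negative powers, so $s\bl'(s)\to\0$. The constraint $\bl^\top f'(\uu)=\0$ gives
$$|\sigma'(s)|=|\bl'(s)^\top f(\uu(s))|\le s\|\bl'(s)\|_1\to0.$$
Therefore $\sigma(s)=o(s)$. So either $\sigma(s)=0$ for small $s$, or $\sigma(s)=cs^\eta(1+o(1))$ with $c>0$ and $\eta>1$.

Write each equation in the definition of $\sigma$ as two inequalities, and each norm constraint as $2p$ inequalities. The problem then has the form required in Lemma \ref{l:value}; the linear constraints on $\uu$ and $\bl$ make every $X(\bb)$ bounded. Hence $\eta>1$ implies $\eta\ge1+1/D$. In both cases $\sigma(s)=O(s^{1+1/D})$. For nonzero $\bl$ and $f(\uu)$, apply this to $\pm\bl/\|\bl\|_\infty$ and $s=\|f(\uu)\|_\infty$.
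\end{proof}

\begin{theorem}\label{t:intrinsic}
Let $\A\in T_{m,n}$ with $r=r(\A)\ge1$, and put $D=4\cdot24^{r-1}(m-1)^{r-1}$. There is $C>0$ such that
\begin{equation}\label{eq:intrinsic}
\|\x\|^{m-1}\le C\|\q\|\left(\frac{\|\q\|}{\dist(\q,\Sigma(\A))}\right)^{D}
\end{equation}
for all $\q\notin\Sigma(\A)$ and all $\x\in\SOL(\A,\q)$.
\end{theorem}
\begin{proof}
Let $W$ be the set of $\w\in\R^n$ for which TCP$(\A,\w)$ has a solution $\uu$ with $\|\uu\|_1=1$. It is closed, and $\0\in W$ because $r\ge1$.

{\it Step 1.} We show that there is $C_1>0$ such that
\begin{equation}\label{eq:prox}
|\bl^\top\w|\le C_1\|\bl\|\,\|\w\|^{1+1/D}
\end{equation}
whenever $\w$ is a point of $W$ nearest to $\w+\bl$.

Take $\varepsilon$ from Lemma \ref{l:active}. If $\|\w\|\ge\varepsilon$, use the Cauchy--Schwarz inequality. If $\|\w\|<\varepsilon$, choose $\uu\in\SOL(\A,\w)$ with $\|\uu\|_1=1$. Let $\alpha$ be its support and $J=J(\uu,\w)$, so that $\alpha\subset J$ and $|J|\le r$. We have $\w=\vv-F(\uu)$, where $\vv_J=\0$ and $v_i>0$ for $i\notin J$. Every vector $\tilde\vv-F(\tilde\uu)$ with $\tilde\uu\in\Delta_\alpha$, $\tilde\vv\ge\0$ and $\tilde\vv_J=\0$ lies in $W$. Hence $(\uu,\vv)$ minimizes $\|\w+\bl-\tilde\vv+F(\tilde\uu)\|^2$ over these pairs.

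Varying $\tilde\vv$ gives $\lambda_i=0$ for $i\notin J$. Since $\uu$ is in the relative interior of $\Delta_\alpha$, varying $\tilde\uu$ shows that the derivative of $\bl_J^\top F_J$ along $\Delta_\alpha$ vanishes at $\uu$. Moreover $\bl^\top\w=-\bl_J^\top F_J(\uu)$ and $\|F_J(\uu)\|\le\|\w\|$. Apply Lemma \ref{l:normal} to the restriction of $F_J$ to $\Delta_\alpha$, with $k=|\alpha|-1\le r-1$ and $p=|J|\le r$. This is allowed because $4^r(6d)^{r-1}=D$. As there are finitely many pairs $(\alpha,J)$, we obtain (\ref{eq:prox}).

{\it Step 2.} We show that there is $C_2>0$ such that
\begin{equation}\label{eq:cone}
\dist(\y,\Sigma(\A))\le C_2\|\y\|^{1+1/D}\quad\mbox{for all }\y\in W.
\end{equation}
For $s>0$ put $\psi(s)=\dist(\y,s^{-1}W)=s^{-1}\dist(s\y,W)$. This function is locally Lipschitz and $\psi(1)=0$. Let $\w^s$ be a point of $W$ nearest to $s\y$, and let $\bl^s=s\y-\w^s$. Since $\0\in W$, we have $\|\w^s\|\le2s\|\y\|$.

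Suppose that $\psi$ is differentiable at $s$. If $\psi(s)=0$, then $\psi'(s)=0$. If $\psi(s)>0$, the function $\tau\mapsto\|\y-\w^s/\tau\|$ is differentiable at $s$, majorizes $\psi$, and agrees with $\psi$ at $s$. The two derivatives are therefore equal, that is,
$$\psi'(s)=\frac{(\bl^s)^\top\w^s}{s^2\|\bl^s\|}.$$
In both cases (\ref{eq:prox}) gives $|\psi'(s)|\le C_1(2\|\y\|)^{1+1/D}s^{1/D-1}$. Integrating from $s$ to $1$, we find
$$\|\y-\w^s/s\|=\psi(s)\le C_1D(2\|\y\|)^{1+1/D}\qquad(0<s\le1).$$
By (\ref{eq:scale}), TCP$(\A,\w^s/s)$ has a solution of $1$-norm $s^{-1/d}$. So every cluster point of the bounded family $\w^s/s$, as $s\downarrow0$, lies in $\Sigma(\A)$. This proves (\ref{eq:cone}).

{\it Step 3.} Let $\q\notin\Sigma(\A)$, let $\x\in\SOL(\A,\q)$ be nonzero, and put $T=\|\x\|_1^d$. Then $\q/T\in W$. Since $\Sigma(\A)$ is a cone, (\ref{eq:cone}) yields
$$\dist(\q,\Sigma(\A))\le C_2\|\q\|^{1+1/D}\,T^{-1/D}.$$
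Solving for $T$ gives (\ref{eq:intrinsic}) with $C=C_2^D$.
\end{proof}

\subsection{Semi-positive tensors and sharpness of the bounds}

If $m=2$ or $r(\A)\le1$, the exponent in (\ref{eq:main}) is zero. In all other cases the exponents of Theorem \ref{t:main} and its two corollaries are attained.

\begin{theorem}\label{t:sharp}
Let $m\ge3$, $2\le r\le n$ and $N=(m-1)^{r-1}$. There is a semi-positive $\A\in T_{m,n}$ with $r(\A)=r$, which is a Z-tensor if $r=n$, such that:
\begin{itemize}
\item[(i)] $V_\A(t)\ge ct^{-1/(N-1)}$ for some $c>0$ and all large $t$;
\item[(ii)] for every thin exceptional set and every constant $C$, inequality (\ref{eq:main}) fails if the exponent $N-1$ is lowered, and inequality (\ref{eq:semi}) fails if the exponent $N$ is lowered.
\end{itemize}
In particular, (\ref{eq:intrinsic}) fails if $D$ is replaced by a number smaller than $N-1$.
\end{theorem}
\begin{proof}
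Define $\A$ by
\begin{align*}
F_1(\x)&=x_1^d, & F_i(\x)&=x_i^d-x_1^{d-1}x_{i+1}\quad(2\le i\le r-1),\\
F_r(\x)&=-x_1^{d-1}x_2, & F_i(\x)&=(x_1+\cdots+x_n)^d\quad(r<i\le n),
\end{align*}
with one nonzero entry for each monomial. If $r=n$, this is a Z-tensor. Let $\x\ge\0$ be nonzero. If $x_1>0$, then $F_1(\x)>0$. If $x_1=0$, then $F(\x)\ge\0$, because $d\ge2$. So $\A$ is semi-positive. Also $F_i(\x)>0$ for $i>r$, so $r(\A)\le r$. The $r$th unit vector solves TCP$(\A,\0)$ with active set $\{1,\dots,r\}$. Hence $r(\A)=r$.

Consider the vectors
\begin{equation}\label{eq:slab}
\q=(-\nu,q_2,\dots,q_n)^\top,\qquad0<\nu\le1,\quad1\le q_2,\dots,q_n\le2.
\end{equation}
They satisfy $\|\q\|\le2\sqrt n$ and $\|(-\q)_+\|=\nu$. Put $y_2=q_r/\nu$ and $y_{i+1}=y_i^d+q_i/\nu$ for $2\le i\le r-1$, and let
$$\x=\nu^{1/d}(1,y_2,\dots,y_r,0,\dots,0)^\top.$$
Then $q_i+F_i(\x)=0$ for $i\le r$ and $q_i+F_i(\x)>0$ for $i>r$, so $\x\in\SOL(\A,\q)$. By induction $y_i\ge\nu^{-d^{i-2}}$, and therefore
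\begin{equation}\label{eq:large}
\|\x\|^{m-1}\ge\nu y_r^d\ge\nu^{1-N}.
\end{equation}
For $t\ge1$, the vectors (\ref{eq:slab}) with $\nu<t^{-1/(N-1)}$ form a set of volume $t^{-1/(N-1)}$, and each has a solution with $\|\x\|^{m-1}>t$. Scaling them into the unit ball by (\ref{eq:scale}) proves (i).

Now let $Z$ be any thin set, and let $C_0$ be its constant in Lemma \ref{l:tube} for $R=2\sqrt n$. For small $\delta>0$, the vectors (\ref{eq:slab}) with $\nu<2C_0\delta$ form a set of volume $2C_0\delta$. So one of them has $\dist(\q,Z)>\delta>\nu/(2C_0)$. Let $\delta\to0$, so that $\nu\to0$. Along these vectors the right side of (\ref{eq:main}) with an exponent $\theta\ge0$ is $O(\nu^{-\theta})$, and the right side of (\ref{eq:semi}) with exponent $\theta$ and $Z'=Z$ is $O(\nu^{1-\theta})$. By (\ref{eq:large}), the first inequality requires $\theta\ge N-1$ and the second requires $\theta\ge N$. This proves (ii). The last assertion follows because $\Sigma(\A)$ is thin.
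\end{proof}

The same growth can occur when the solution is unique. Replace the rows $F_2,\dots,F_r$ above by $-F_r,-F_2,\dots,-F_{r-1}$, and change $q_2,\dots,q_r$ in the same way. Feasibility then forces $x_1,\dots,x_r>0$, and complementarity forces $x_i=0$ for $i>r$. So the vector $\x$ constructed above is the only solution.

Two of the three bounds in \cite{SY} concern symmetric, strictly copositive tensors. The following example shows that, for fixed $n$, symmetry and copositivity without strictness do not lower the order $m^{n-1}$ of the exponent.

\begin{example}\label{e:sym}
Let $m\ge4$, $n\ge3$, $h=\lfloor m/2\rfloor$ and $L=2h^{n-1}-1$. Put
$$\varphi(\x)=x_1^{m-2h}\Bigl(\sum_{i=2}^{n-1}(x_1^{h-1}x_{i+1}-x_i^h)^2+x_n^{2h}\Bigr),$$
and let $\A$ be the symmetric tensor with $\A\x^m=m\varphi(\x)$. It is copositive and $F=\nabla\varphi$. We show that $V_\A(t)\ge ct^{-1/L}$ for some $c>0$ and all large $t$. By the proof of Corollary \ref{c:tail}, inequality (\ref{eq:main}) then fails for every thin set $Z$ and every exponent smaller than $L$.

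Set $x_1=1$, $x_2=\tau$ and $z_i=x_{i+1}-x_i^h$ for $2\le i\le n-1$. At $(1,0,\dots,0)^\top$ the gradient of $\varphi$ vanishes, and its Hessian in $x_3,\dots,x_n$ is twice the identity. By the implicit function theorem, the equations $F_i=\tau^Ly_i$ $(3\le i\le n)$ determine $x_3,\dots,x_n$ as analytic functions of $(\tau,\y)=(\tau,y_3,\dots,y_n)$ near the origin, vanishing for $\tau=0$. These equations read
$$z_{i-1}=hx_i^{h-1}z_i+\tfrac12\tau^Ly_i\quad(3\le i\le n-1),\qquad z_{n-1}=-hx_n^{2h-1}+\tfrac12\tau^Ly_n.$$
The following estimates hold as $\tau\to0$, uniformly in $\y$. We have $\zeta:=\max_i|z_i|=O(|x_n|^{2h-1}+|\tau|^L)$ and $x_i=\tau^{h^{i-2}}+O(\zeta)$ for $2\le i\le n$. The case $i=n$ gives $x_n=O(\tau^{h^{n-2}})$. Hence
$$\zeta=O\bigl(\tau^{(2h-1)h^{n-2}}\bigr),\qquad x_i=\tau^{h^{i-2}}(1+O(\tau)),\qquad\varphi=\tau^{L+1}+O(\tau^{L+2}).$$
Substituting the equations into $F_2=-2h\tau^{h-1}z_2$, we get
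$$F_2=2h^{n-1}(x_2\cdots x_{n-1})^{h-1}x_n^{2h-1}+O(\tau^{L+1})=(L+1)\tau^L+O(\tau^{L+1}).$$
Since $x_i=O(\tau^2)$ for $i\ge3$, Euler's identity gives
$$F_1=m\varphi-\sum_{i\ge2}x_iF_i=(m-L-1)\tau^{L+1}+O(\tau^{L+2}).$$
Therefore the map
$$\Psi(\kappa,\tau,\y)=-\kappa\tau^{-L}F(\x)=\kappa\bigl((L+1-m)\tau+O(\tau^2),\ -(L+1)+O(\tau),\ -\y\bigr)$$
extends analytically to a neighbourhood of $(1,0,\0)$. Its Jacobian at that point is nonsingular, because $L+1\ge2h^2>m$. For small $\tau>0$ the positive vector $(\kappa\tau^{-L})^{1/d}\x$ solves TCP$(\A,\Psi(\kappa,\tau,\y))$, and the $d$th power of its norm is at least $\kappa\tau^{-L}$. Let $(\kappa,\y)$ range over a small fixed neighbourhood of $(1,\0)$ with $\kappa>1/2$, and let $0<\tau<(2t)^{-1/L}$. For large $t$ the image under $\Psi$ lies in a fixed ball and has volume at least a constant multiple of $t^{-1/L}$, while $\kappa\tau^{-L}>t$. Scaling into the unit ball gives the claim.
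\end{example}

\section{Perspectives}

The exponents in Theorem \ref{t:main} and in Corollaries \ref{c:tail} and \ref{c:semi} are exact. The following related questions are not settled here.
\begin{itemize}
\item[(i)] The best exponent in Theorem \ref{t:intrinsic} lies between $(m-1)^{r-1}-1$ and $4\cdot24^{r-1}(m-1)^{r-1}$. What is its exact value?
\item[(ii)] For symmetric copositive tensors with $m\ge4$ and $n\ge3$, the best exponent in (\ref{eq:main}) lies between $2\lfloor m/2\rfloor^{n-1}-1$ and $(m-1)^{n-1}-1$. Where in this range is it?
\item[(iii)] Can the exponent be lowered when TCP$(\A,\q)$ is solvable for every $\q$?
\end{itemize}

\section{Conclusions}

Global upper bounds for the tensor complementarity problem hold for every tensor once a cone of measure zero is excluded, and R$_0$-tensors are exactly those for which nothing has to be excluded. The growth of the solutions near this cone is governed by the degeneracy index $r$, with the optimal exponent $(m-1)^{r-1}-1$. The same number gives the optimal rate at which the set of vectors $\q$ with a large solution shrinks. For semi-positive tensors the bound of Song and Yu in terms of $\|(-\q)_+\|$ extends with the optimal exponent $(m-1)^{r-1}$. Finally, a bound whose exponent has the same order in $m$ holds at every $\q$ where the solution map is locally bounded.

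\end{document}
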